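# LOWER BOUNDS FOR THE MULTIPLIERS OF NORM CONSTRAINTS WITHOUT A SLATER POINT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. McLinden showed that in $R^n$ polyhedral constraints are exempt from the strict inequality in Slater's condition. The reach and the cost of this exemption are studied for constraints $\|x-a_i\|\le\alpha_i$. Let $\kappa_m$ be the least number such that every consistent program with $m$ such constraints and a 1-Lipschitz convex objective has optimal multipliers of sum at most $\kappa_m$. It is shown that $\kappa_2$ is finite in $R^n$ only for polyhedral norms, and is infinite in every infinite-dimensional reflexive space. Every norm on $R^n$ lying between $\sqrt{1-\varepsilon}\,|x|$ and the Euclidean norm $|x|$ has $\kappa_m\ge\varepsilon^{-(m-3)/2}/(\pi m^4)$ for $4\le m\le n+2$. An example shows that the exponent cannot exceed $m/2$. For fixed $\varepsilon$, such norms also have $\kappa_4$ at least of order $\sqrt n$ and $\kappa_2$ at least of order $\sqrt{\log n}$. In the other direction, no Slater point is needed for certain strictly convex asymmetric gauges on $R^n$, for the norm of $L_1$, or for certain nonpolygonal norms on the plane.

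**1. Introduction.** A convex program whose constraints cannot all hold strictly may have no optimal Lagrange multipliers, as two touching Euclidean balls show. In $R^n$ affine constraints are exempt from strict feasibility [15, Theorem 28.2], and McLinden [13, Proposition 12] extended the exemption to polyhedral constraints. His paper also examines constraints $h_i(x-a_i)\le\alpha_i$ with $h_i$ positively homogeneous, and the perturbations in its duality model move both $a_i$ and $\alpha_i$.

If every $h_i$ is one fixed polyhedral norm, multipliers therefore exist for each consistent choice of these data. By Hoffman's theorem [9] they can be bounded independently of the choice. We ask whether other functions share this property, and how small the bound can be when a polyhedral norm is used in place of the Euclidean one.

We prove that no other norm on $R^n$ has the property, even for two constraints, and that no norm has it on an infinite-dimensional reflexive space. We then give lower bounds which hold for *every* norm approximating the Euclidean norm to accuracy $\varepsilon$. For fixed $m$ with $4\le m\le n+2$, the worst program with $m$ constraints needs multipliers of order at least $\varepsilon^{-(m-3)/2}$. An additively separable construction attains order $\varepsilon^{-m/2}$ for fixed $m$ and $n$. At fixed accuracy the multipliers must also grow with the dimension. Three examples show that the conclusion of polyhedrality fails if symmetry, finite dimension, or the uniform bound is given up.

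Walkup and Wets [18] characterized polyhedra by the Lipschitz behavior of their sections by parallel flats. Here no flats are available, and a ball is tested only against its own translates. Hoffman constants of given systems are studied, for instance, in [14] and [3].

The closest quantitative result is that of Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [4], who bound the number of columns of a matrix by its circuit imbalance. Applied directly to facet normals, it gives a lower bound for programs with $n$ or more constraints. Our bounds hold for a fixed number of constraints in arbitrarily high dimension. The reason is that two touching polyhedral balls can impose many linear equations at once. We use [4] in Proposition 2 only.

In §2 we define the quantities to be estimated. In §3 they are related to the faces of the dual ball, which yields the qualitative results. The lower bounds are proved in §4 and the upper bound in §5. The nonpolyhedral examples occupy §6. Standard convex analysis, as in [15], is assumed.

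**2. Notation and statement of problem.** Let $X\ne\{0\}$ be a real Banach space with unit ball $B$, dual norm $\|\cdot\|_*$ and dual ball $B^*$. A *gauge* is a sublinear function $h$ lying between two positive multiples of the norm. We consider

$$\min\{f_0(x)\mid f_i(x)\le0,\ i=1,\dots,m\},\qquad f_i(x)=h(x-a_i)-\alpha_i, \tag{P$_0$}$$

with $f_0$ convex and Lipschitz. The program is *consistent* if its feasible set $S$ is nonempty, and its value is then finite. A *Kuhn-Tucker vector* is an $\eta\ge0$ such that

$$\operatorname{val}(\mathrm P_0)=\inf_X\Big\{f_0+\sum\eta_if_i\Big\}.$$

All the functions are continuous, so these are exactly the $\eta$-components of the Kuhn-Tucker vectors of the symmetrized model [13, Proposition 8]. Our results thus apply to that model as well as to the Lagrangian one.

Let $\kappa_m$ be the infimum of the numbers $\kappa$ such that every consistent program $(\mathrm P_0)$ with $f_0$ 1-Lipschitz has a Kuhn-Tucker vector with $\sum\eta_i\le\kappa$. It is $+\infty$ if there is no such number. Except in Lemma 1 and Example 1, *$h$ is the norm of $X$*, so that $\kappa_m$ is invariant under linear isometries.

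Write $|\cdot|$ for the Euclidean norm. Let $0<\varepsilon<1$ and $\rho=\sqrt{1-\varepsilon}$. A norm on $R^n$, $n\ge2$, is *$\varepsilon$-Euclidean* if, after a linear change of variables,

$$\rho|x|\le\|x\|\le|x|,\qquad\text{equivalently}\qquad \rho\|v\|_*\le|v|\le\|v\|_*. \tag{2.1}$$

For comparison with §4, consider the Euclidean norm itself with a Slater margin of the same size. Suppose $\alpha_i>0$ and $|x_0-a_i|\le\rho\alpha_i$ for all $i$. Let $\bar x$ be a solution and $d=|\bar x-x_0|$. The gradient $u_i$ of each active constraint satisfies

$$\langle u_i,\bar x-x_0\rangle\ge\frac{\varepsilon\alpha_i^2+d^2}{2\alpha_i}\ge\sqrt\varepsilon\,d.$$

For 1-Lipschitz $f_0$ this gives $\sum\eta_i\le\varepsilon^{-1/2}$, whatever $m$ and $n$ may be. We shall see that the polyhedral exemption offers no comparable guarantee.

**3. Multiplier bounds and the faces of the dual ball.** The first lemma specializes known descriptions of error bounds (cf. [2], [14]). We include a proof because the exact constant is needed.

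LEMMA 1. *For a gauge $h$ and $0<\kappa<\infty$, the following are equivalent.*

(a) *Every consistent program with $m$ constraints and 1-Lipschitz $f_0$ has a Kuhn-Tucker vector with $\sum\eta_i\le\kappa$.*

(b) *Every consistent system of $m$ constraints satisfies $\operatorname{dist}(x,S)\le\kappa\max\{0,f_1(x),\dots,f_m(x)\}$ for all $x$.*

(c) *For all $x_1,\dots,x_m$, the set $K=\operatorname{conv}\bigcup_i\partial h(x_i)$ either contains $0$ or has distance at least $1/\kappa$ from $0$.*

PROOF. To obtain (b) from (a), take $f_0=\|\cdot-x\|$ and evaluate the Lagrangian at $x$.

If (b) holds, then

$$\operatorname{val}(\mathrm P_0)\le f_0+\operatorname{dist}(\cdot,S)\le\max\{f_0,\,f_0+\kappa f_1,\dots,f_0+\kappa f_m\}.$$

By separation in $R^{m+1}$, some convex combination of the $m+1$ functions on the right is everywhere at least $\operatorname{val}(\mathrm P_0)$. This gives (a).

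Assume (b) again, and put $g(x)=\max_i\{h(x_i+x)-h(x_i)\}$, so that $\partial g(0)=K$. If $0\notin K$, then $S=\{g\le-\delta\}$ is nonempty for some $\delta>0$, and $\operatorname{dist}(0,S)\le\kappa\delta$. Each $v\in K$ is at most $-\delta$ on $S$. Hence $\|v\|_*\ge1/\kappa$, which is (c).

Finally, assume (c) and put $g=\max f_i$ for a consistent system. If (b) fails, there are $x$ and $\kappa'>\kappa$ with $\operatorname{dist}(x,S)>\kappa'g(x)>0$. Ekeland's principle gives a point $z$ with $\|z-x\|\le\kappa'g(x)$ which minimizes $\max\{g,0\}+\|\cdot-z\|/\kappa'$. Since $z\notin S$, the set $\partial g(z)$ has an element of norm at most $1/\kappa'$ and does not contain $0$. This set is the convex hull of the sets $\partial h(z-a_i)$ with $f_i(z)=g(z)$. Repeating points if necessary, we contradict (c). ∎

By (c), the infimum defining $\kappa_m$ is attained when finite, and for a norm $1=\kappa_1\le\kappa_2\le\cdots$.

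The decomposition in the next proof is a quantitative form of Lima's $R_3$ property [10].

PROPOSITION 1. *If $\kappa_2<\infty$, then any two disjoint nonempty faces of $B^*$ are at distance at least $2/\kappa_2$. In particular this holds for any two distinct extreme points.*

PROOF. Take $u$ and $u'$ from the two faces. Both have norm 1. Put $\delta=\|u-u'\|_*$ and

$$\varphi(w)=\|u-w\|_*+\|u'-w\|_*,\qquad W=\{w\mid\varphi(w)\le\kappa_2\delta\}.$$

For $p\in B$, minimize $-\langle u-u',x\rangle$ subject to $\|p+x\|\le1$ and $\|p-x\|\le1$. The origin is feasible, and the value is at least $\langle u+u',p\rangle-2$. Choose a Kuhn-Tucker vector $(\eta,\eta')$ with $\eta+\eta'\le\kappa_2\delta$.

By Fenchel duality for continuous functions, the infimum of the Lagrangian equals $\langle y+y',p\rangle-\eta-\eta'$ for some $y,y'$ with

$$\|y\|_*\le\eta,\qquad\|y'\|_*\le\eta',\qquad y-y'=u-u'.$$

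Thus $w=u-y=u'-y'$ belongs to $W$ and satisfies

$$\varphi(w)+2\langle w,p\rangle\le2. \tag{3.1}$$

The set $W$ is convex and weak\* compact. The left side of (3.1) is convex and weak\* lower semicontinuous in $w$, and affine in $p$. By the minimax theorem [7], a single $w\in W$ satisfies (3.1) for all $p\in B$. Then $\varphi(w)+2\|w\|_*\le2$, and the triangle inequality forces

$$\|w\|_*+\|u-w\|_*=1=\|w\|_*+\|u'-w\|_*.$$

If $w\ne0$, these equations put $w/\|w\|_*$ in both faces. Therefore $w=0$, and $2=\varphi(0)\le\kappa_2\delta$. ∎

COROLLARY 1A. *A norm on $R^n$ has $\kappa_2<\infty$ if and only if it is polyhedral, and in that case $\sup_m\kappa_m<\infty$.*

PROOF. A bounded separated subset of $R^n$ is finite. Conversely, a polyhedral norm gives only finitely many sets $K$ in Lemma 1(c), and they are compact. ∎

COROLLARY 1B. *Suppose every separable subspace of $X$ has a separable dual, and $\kappa_2<\infty$. Then every infinite-dimensional closed subspace of $X$ contains an isomorphic copy of $c_0$. In particular, $\kappa_2=\infty$ for every equivalent norm on an infinite-dimensional reflexive space.*

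PROOF. It suffices to treat a separable infinite-dimensional closed subspace $Y_0$. By countably many enlargements, choose a countable rational subspace $Z$, with closure $Y\supset Y_0$, having the following property: three closed balls with centers in $Z$ and rational radii meet in $Z$ whenever they meet in $X$.

Consider a consistent system of two constraints with centers in $Y$, and put $r=\max\{0,f_1,f_2\}$. Let $x\in Y$ and $\delta>0$. Apply Lemma 1(b) in $X$, approximate $a_1,a_2,x$ from $Z$, and enlarge the radii slightly. This yields $x'\in Y$ with

$$r(x')\le\delta,\qquad\|x'-x\|\le\kappa_2r(x)+\delta.$$

Repeating the step with $\delta/2,\delta/4,\dots$ produces a feasible point of $Y$ within $\kappa_2r(x)+2(\kappa_2+1)\delta$ of $x$. Hence Lemma 1(b) holds in $Y$.

By Proposition 1 and the separability of $Y^*$, the dual ball of $Y$ has only countably many extreme points. So does that of $Y_0$, since extreme functionals have extreme extensions. Fonf [8], strengthening a theorem of Lindenstrauss and Phelps [11], proved that an infinite-dimensional Banach space with this property contains $c_0$. ∎

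We now show that two extra constraints suffice to pass to the quotient by the span of any face.

LEMMA 2. *Let the norm on $R^n$ be polyhedral, and let $L$ be $\{0\}$ or the linear span of a proper face $F$ of $B^*$. If $u_1,\dots,u_r$ are vertices of $B^*$ which are linearly independent modulo $L$, then*

$$\sum|t_i|\le\kappa_{r+2}\Big\|\sum t_iu_i+l\Big\|_*\qquad\text{for all }t\in R^r,\ l\in L.$$

PROOF. By symmetry we may assume $t\ge0$. Choose unit vectors $p_i$ and $p$ at which the subdifferential of the norm is $\{u_i\}$ and $F$, respectively. Put $v=\sum t_iu_i+l$, and minimize $-\langle v,x\rangle$ subject to

$$\|x+p_i\|\le1\quad(i=1,\dots,r),\qquad\|x+p\|\le1,\qquad\|x-p\|\le1.$$

The last two constraints are omitted if $L=\{0\}$. On the feasible set each $u_i$ is nonpositive and each element of $L$ vanishes, so $x=0$ is a solution.

Take a Kuhn-Tucker vector with sum at most $\kappa_{r+2}\|v\|_*$. The origin minimizes the Lagrangian, so $v\in\sum_{i\le r}\eta_iu_i+L$. Independence modulo $L$ gives $\eta_i=t_i$ for $i\le r$. ∎

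**4. Nearly Euclidean norms: lower bounds.** In all proofs of this section we assume (2.1). By Corollary 1A we may also assume that $B^*$ is a polytope.

Fix proper faces $F_1\subset\dots\subset F_n$ of $B^*$ with $\dim F_k=k-1$. Put $L_k=\operatorname{span}F_k$ and $L_0=\{0\}$, so that $\dim L_k=k$. Choose orthonormal coordinates in which $L_k$ is spanned by the first $k$ unit vectors. We need the usual estimate by spherical caps.

LEMMA 3. *A polytope in $R^r$, $r\ge2$, lying between the Euclidean balls of radii $\rho$ and $1$ about the origin has at least $2\varepsilon^{-(r-1)/2}$ vertices.*

PROOF. As $u$ runs over the vertices, the caps $\{x\mid |x|=1,\ \langle u,x\rangle\ge\rho|u|\}$ cover the unit sphere. The convex hull of a cap lies in the half-ball of radius $\sqrt\varepsilon$ with the same base. By monotonicity of surface area, a cap covers at most the fraction $\varepsilon^{(r-1)/2}/2$ of the sphere. ∎

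PROPOSITION 2. *Every $\varepsilon$-Euclidean norm on $R^n$ satisfies*

$$\kappa_m\ge\frac{\varepsilon^{-(m-3)/2}}{\pi m^4}\qquad\text{for }4\le m\le n+2.$$

PROOF. We use the following result [4, Theorem 1.1]. Let a real matrix have $d\ge4$ rows and $N$ pairwise noncollinear columns, and let $\kappa\ge1$. Suppose $|t_i/t_j|\le\kappa$ whenever $t$ is a linear dependence of minimal support among the columns and $t_j\neq0$. Then $N\le\pi d^4\kappa$.

Put $r=m-2$ and $L=L_{n-r}$, and project $B^*$ orthogonally onto $L^\perp$. Select one from each pair of opposite vertices of the image. By Lemma 3 this gives $N\ge\varepsilon^{-(r-1)/2}$ pairwise noncollinear vectors $\bar u_i$. Each is the image of a vertex $u_i$ of $B^*$.

Let $\sum t_i\bar u_i=0$ be a dependence of minimal support, with $t_j\ne0$. The other vertices $u_i$ in the support are independent modulo $L$, and there are at most $r$ of them. Since $\sum_{i\ne j}t_iu_i\in-t_ju_j+L$, Lemma 2 gives

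$$\sum_{i\ne j}|t_i|\le\kappa_m|t_j|.$$

Adjoin two new coordinates and the two corresponding unit columns. This creates no new dependence and makes $d=m\ge4$. Hence $N\le\pi m^4\kappa_m$. ∎

Proposition 2 gives no growth in $n$ for fixed $m$. To obtain it we use the whole chain of subspaces $L_k$.

PROPOSITION 3. *Every $\varepsilon$-Euclidean norm on $R^n$ satisfies*

$$\kappa_4\ge\frac{\rho^2}{8}\left(\frac{n}{\log(33/\rho^2)}\right)^{1/2}.$$

PROOF. Let $V$ be the vertex set of $B^*$, and put $\gamma=\rho/\kappa_4<1$ and $s=16/\gamma^2$. We shall encode each vertex by a short integer vector and one further integer. By Lemma 2 and (2.1), one or two vertices which are independent modulo $L_k$ satisfy

$$\min_{l\in L_k}\Big|\sum t_iu_i+l\Big|\ge\gamma\sum|t_i|. \tag{4.1}$$

Write $u(k)$ for the $k$th coordinate of $u\in V$, and let $\tau(u)$ be the value of its last nonzero coordinate. By (4.1) for one vertex, $\gamma\le|\tau(u)|\le1$. Let $z(u)$ be obtained by rounding each coordinate of $2u/\gamma$ to a nearest integer, and put $b(u)=\lfloor2\tau(u)/\gamma^2\rfloor$. Rounding at most doubles an absolute value, so

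$$\sum_k|z(u)(k)|\le|z(u)|^2\le s.$$

The integer $b(u)$ takes at most $4/\gamma^2+2\le s$ values.

We claim that $(z(u),b(u))$ determines $u$. Suppose $u$ and $u'$ have the same pair. Since $|\tau(u)|\ge\gamma$, the last nonzero coordinate of $u$ has the same index $j$ as that of $z(u)$. The same holds for $u'$. Put $\lambda=\tau(u')/\tau(u)$. Then

$$|\lambda-1|\le\gamma/2,\qquad|u'(k)-u(k)|\le\gamma/2\quad\text{for all }k.$$

Hence $w=u'-\lambda u$ belongs to $L_{j-1}$, and all its coordinates have absolute value at most $\gamma$.

Suppose $w\ne0$, and let $k<j$ be the index of its last nonzero coordinate. Then $u\notin L_k$ and $w\in L_k\setminus L_{k-1}$, so $u$ and $u'$ are independent modulo $L_{k-1}$. Now (4.1) gives $|w(k)|\ge\gamma(1+\lambda)>\gamma$, a contradiction. Thus $u'=\lambda u$ with $\lambda>0$. Both vectors have dual norm 1, so $u'=u$, as claimed.

For $0<\theta\le1/2$, the number of integer vectors with $\sum_k|z(k)|\le s$ is at most

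$$\theta^{-s}\sum_z\theta^{\sum_k|z(k)|}=\theta^{-s}\Big(\frac{1+\theta}{1-\theta}\Big)^n\le\theta^{-s}e^{3\theta n}.$$

Therefore $\#V\le(e/\theta)^se^{3\theta n}$. On the other hand, Lemma 3 gives

$$\#V\ge2(1-\rho^2)^{-(n-1)/2}\ge e^{\rho^2n/2}.$$

Taking $\theta=\rho^2/12$, we obtain $s\log(12e/\rho^2)\ge\rho^2n/4$. Since $s=16\kappa_4^2/\rho^2$ and $12e<33$, the assertion follows. ∎

For two constraints we look for disjoint faces which are close together. The facial distance, which is compared with the diameter in [5], is at most the least distance between disjoint faces. Upper estimates for it are therefore not enough here. We descend through a chain of faces instead, in the manner of Rogers [16].

PROPOSITION 4. *Every $\varepsilon$-Euclidean norm on $R^n$ satisfies*

$$\kappa_2\ge\rho\left(\frac1\varepsilon\log\frac{n+1}2\right)^{1/2}.$$

PROOF. All lengths in this proof are Euclidean. Let $F$ be a face of $B^*$ of dimension $k$, where $1\le k\le n-1$, and let $\omega$ be its minimal width in $\operatorname{aff}F$. A relative boundary point of $F-F$ nearest the origin has length $\omega$. It is the difference of two points on opposite supporting hyperplanes of $F$. These points lie in disjoint faces of $B^*$, so $\omega\ge2\rho/\kappa_2$ by Proposition 1.

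Steinhagen's theorem [17] implies that a $k$-dimensional convex body of minimal width $\omega$ contains a ball of radius $\omega/(2\sqrt{k+1})$. Hence $F$ contains a $k$-dimensional ball, with center $c$ say, of radius

$$r_k=\frac{\rho}{\kappa_2\sqrt{k+1}}.$$

Let $o_F$ be the point of $\operatorname{aff}F$ nearest the origin. The outer normals of the facets of $F$ span its direction space positively. Some facet $F'$ therefore has an outer normal $\nu$ with $\langle\nu,o_F-c\rangle\le0$. Then $\operatorname{aff}F'$ is at distance at least $r_k$ from $o_F$, and so

$$|o_{F'}|^2\ge|o_F|^2+r_k^2.$$

Start at a facet of $B^*$, where $|o_F|^2\ge1-\varepsilon$, and continue down to a vertex, where $|o_F|^2\le1$. We get

$$\varepsilon\ge\frac{\rho^2}{\kappa_2^2}\sum_{k=1}^{n-1}\frac1{k+1}\ge\frac{\rho^2}{\kappa_2^2}\log\frac{n+1}2.\qquad∎$$

**5. A separable norm: the upper bound.** The subdifferentials of an additively separable function are boxes. For boxes, the familiar determinant estimate for distances between lattice polytopes (cf. [6]) does not involve the dimension.

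LEMMA 4. *Let $G_1,\dots,G_m\subset R^n$ be products of compact intervals, possibly degenerate, with integer endpoints in $[-M,M]$, where $M\ge1$. If $0\notin\operatorname{conv}\bigcup G_i$, then every point of this hull has maximum norm at least $m^{-1-m/2}M^{1-m}$.*

PROOF. Let $A$ be the $2n\times m$ matrix whose $i$th column lists the lower endpoints of $G_i$ and the negatives of its upper endpoints. For $\lambda$ in the unit simplex, the box $\sum\lambda_iG_i$ has distance $\max\{0,\max_k(A\lambda)_k\}$ from the origin in the maximum norm. The distance of the hull is thus $\mu=\min_\lambda\max_k(A\lambda)_k>0$, and

$$1/\mu=\max\Big\{\sum z_i\ \Big|\ z\ge0,\ Az\le\mathbf 1\Big\}.$$

At an optimal vertex, the nonzero coordinates solve $A'z'=\mathbf 1$ for some nonsingular square submatrix $A'$. As $|\det A'|\ge1$, Cramer's rule and Hadamard's inequality bound each of them by $m^{m/2}M^{m-1}$. ∎

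PROPOSITION 5. *For every $n\ge2$ and $0<\varepsilon<1$ there is a polyhedral $\varepsilon$-Euclidean norm on $R^n$ such that*

$$\kappa_m\le\frac m\rho\Big(\frac{4mn}\varepsilon\Big)^{m/2}\qquad\text{for all }m.$$

PROOF. Let $q$ be the piecewise linear interpolant of $t^2$ at the integers, so that $t^2\le q(t)\le t^2+1/4$. Put

$$Q(x)=\sum_kq(x(k)),\qquad\beta=\sqrt{n/(4\varepsilon)},\qquad B=\{x\mid Q(x)\le\beta^2\}.$$

The symmetric polytope $B$ lies between the Euclidean balls of radii $\rho\beta$ and $\beta$. Its norm is therefore $\varepsilon$-Euclidean, and $\|v\|_*\ge\rho\beta|v|$.

At a boundary point $x$, the subdifferential of the norm is $\{g/\langle g,x\rangle\mid g\in\partial Q(x)\}$. The set $\partial Q(x)$ is a box with integer endpoints. Since $\sqrt n\le2\beta$, its elements satisfy

$$|g(k)|\le2|x(k)|+1\le4\beta,\qquad0<\langle g,x\rangle\le2\beta^2+\sqrt n\,\beta\le4\beta^2.$$

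Let $K$ be as in Lemma 1(c), with $0\notin K$. Then no $x_i$ is zero, and we may assume $\|x_i\|=1$. The convex hull of the boxes $\partial Q(x_i)$ misses the origin. Each $v\in K$ is a point of this hull multiplied by a factor of at least $1/(4\beta^2)$. By Lemma 4,

$$\|v\|_*\ge\frac{\rho\beta}{4\beta^2}\,m^{-1-m/2}(4\beta)^{1-m}=\rho\,m^{-1-m/2}(4\beta)^{-m}.$$

Since $(4\beta)^2=4n/\varepsilon$, Lemma 1 completes the proof. ∎

Fix $m$ and $n$ with $4\le m\le n+2$. As $\varepsilon\to0$, the infimum of $\kappa_m$ over $\varepsilon$-Euclidean norms thus lies between constant multiples of $\varepsilon^{-(m-3)/2}$ and $\varepsilon^{-m/2}$. If instead $\varepsilon$ and $m\ge4$ are fixed, it lies between constant multiples of $n^{1/2}$ and $n^{m/2}$.

**6. Nonpolyhedral constraints which need no Slater point.** Corollary 1A assumes symmetry, finite dimension and a uniform bound. We show that none of the three can be removed. The first example rests on the kind of general position under which Hoffman constants are stable (cf. [12]).

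EXAMPLE 1. Let $X$ be Euclidean $R^n$, $n\ge2$. Choose $v_1,\dots,v_N$, any $n$ of them linearly independent, with the origin interior to their convex hull. For nonempty $J$ put $C_J=\operatorname{conv}\{v_j\mid j\in J\}$.

The origin is not a boundary point of any $C_J$. Otherwise it would be a convex combination of vectors $v_j$ lying in one hyperplane through the origin, and such vectors are independent. Let $\delta>0$ be the least distance from the origin to the boundary of a set $C_J$. For $0<\tau<\delta$ define

$$h(x)=\max_j\langle v_j,x\rangle+\tau|x|.$$

The body $\{h\le1\}$ is strictly convex, because $h(x+y)=h(x)+h(y)$ forces $|x+y|=|x|+|y|$. Nevertheless,

$$\kappa_m\le1/(\delta-\tau)\qquad\text{for all }m.$$

To see this, let $K$ be as in Lemma 1(c). If some $x_i=0$, then $0\in K$. Otherwise $K$ is the convex hull of the points $v_j+\tau x_i/|x_i|$, where $j$ attains the maximum at $x_i$. It is thus within Hausdorff distance $\tau$ of some $C_J$. Either $C_J$ contains the ball of radius $\delta$ about the origin, and then $0\in K$, or $\operatorname{dist}(0,C_J)\ge\delta$, and then $\operatorname{dist}(0,K)\ge\delta-\tau$.

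EXAMPLE 2. The space $L_1[0,1]$ contains the Euclidean plane isometrically and does not contain $c_0$. Yet every $\kappa_m$ is finite, and

$$\kappa_m=m^{(1/2+o(1))m}\qquad\text{as }m\to\infty.$$

In particular, the hypothesis on duals in Corollary 1B cannot be omitted.

For the upper estimate, partition $[0,1]$ according to the signs of $x_1,\dots,x_m$ and discard null sets. Averaging over the parts does not increase the $L_\infty$ norm. It maps the subdifferential of the norm at $x_i$ onto a subset of itself, which is a box with endpoints $\pm1$. Lemmas 4 and 1 give $\kappa_m\le m^{1+m/2}$.

For the lower estimate, Alon and Vũ [1] construct invertible $m\times m$ matrices $A$ with entries $\pm1$ such that $A^{-1}$ has an entry of absolute value $m^{(1/2+o(1))m}$. Let $\lambda$ be the column of $A^{-1}$ containing that entry. After changing the signs of columns of $A$, we may assume $\lambda\ge0$.

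Regard the columns of $A$ as step functions $x_i$. The subdifferential at $x_i$ is $\{x_i\}$, so $0\notin K$ by independence. But $K$ contains $A\lambda/\sum\lambda_i$, whose norm is $1/\sum\lambda_i$. Hence $\kappa_m\ge\sum\lambda_i$.

Finally we drop the uniform bound. Call $p\in B$ a *corner* if the tangent cone $T(p)$ contains no line, or equivalently if the normal cone $N(p)$ has interior points.

PROPOSITION 6. *Suppose a norm on $R^n$ is such that every consistent program with two constraints has a Kuhn-Tucker vector. Then every extreme point of $B$ is a corner, and there are only countably many. Conversely, if $n=2$ and every extreme point is a corner, then every consistent program, with any number of constraints, has a Kuhn-Tucker vector.*

PROOF. If $p$ is extreme, the constraints $\|x\pm p\|\le1$ admit only $x=0$. Kuhn-Tucker vectors for all linear objectives give $N(p)-N(p)=R^n$, so $p$ is a corner. The normal cones at distinct points have disjoint interiors, whence the countability.

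For the converse, let $\bar x$ be a solution. If some $\alpha_i=0$, then $\bar x=a_i$ and a large multiplier on that constraint suffices. Otherwise, for each active constraint put

$$p_i=(\bar x-a_i)/\alpha_i,\qquad D_i=R_+(B-p_i),\qquad T_i=T(p_i)=\operatorname{cl}D_i.$$

It is enough to show that $\bigcap D_i$ is dense in $\bigcap T_i$. Indeed, closed convex cones in the plane are polyhedral, so the normal cone of $S$ at $\bar x$ is then $\sum N(p_i)$. This gives the Kuhn-Tucker conditions.

Density is clear if $\bigcap T_i$ has interior points. Suppose it has none, and that some $d\in\bigcap T_i$ lies outside some $D_k$. Then $d$ is a nonzero boundary point of $T_k$, so $\langle u,d\rangle=0$ for some $u\in N(p_k)$ with $\|u\|_*=1$. Near $d$, each $T_i$ coincides with the plane or with one of the half-planes bounded by $Rd$. Since the intersection has no interior, $-u\in N(p_j)$ for some $j$.

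The face $E=\{x\in B\mid\langle u,x\rangle=1\}$ is a point or a segment parallel to $d$, and it contains $p_k$ and $-p_j$. As $d\notin D_k$, the point $p_k$ is the end of $E$ in the direction $d$, and hence is a corner. Thus $-d\notin T_k$, which forces $E=\{p_k\}$. Then $p_j=-p_k$, and $d\in T_j=-T_k$ is a contradiction. ∎

EXAMPLE 3. Let $B\subset R^2$ be the convex hull of the points

$$\pm(t,1-t^2),\qquad t=0,\ 1,\ \tfrac12,\ \tfrac13,\dots.$$

These are its extreme points, and the isolated ones are corners. At $\pm(0,1)$ the one-sided slopes of the boundary are $0$ and $1$, so these are corners too. By Proposition 6, every consistent program for this nonpolygonal norm has a Kuhn-Tucker vector. By Corollary 1A, there is no uniform bound on these vectors, even for two constraints.

Several questions remain. We have not closed the gaps between the bounds of §§4 and 5, and the lower bounds are proved only for norms, not for asymmetric gauges. Corollary 1B excludes uniformly bounded multipliers in infinite-dimensional reflexive spaces. We do not know whether some norm on such a space behaves as in Example 3.
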